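# TERMINATION OF TWO FREQUENCY-BASED CRISS-CROSS PIVOT ALGORITHMS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang proved that the criss-cross method is finite if both variables of each pivot are chosen by the most-often-selected-variable rule. We study two close relatives of his algorithm, with all ties broken by smallest subscript. One replaces "most often" by "least often", as in Zadeh's rule. The other chooses the first variable by smallest subscript and the second by Zhang's rule. For each of them it is undecidable whether it terminates on a given rational linear program from a given basis, even if the program is feasible and has zero objective. The same is true of the two corresponding simplex rules on degenerate programs.

**Key words:** Linear programming, criss-cross method, history-based pivot rule, undecidability.

## 1 Introduction

In this paper we ask what a criss-cross algorithm can compute with its pivot counts. A criss-cross iteration selects an infeasible variable, called *active*, and then a partner for it, called *passive*. The method is finite if both are selected by smallest subscript (Chang [2], Terlaky [13], Wang [14]). Zhang [16] showed that it is also finite if both are the most recently selected candidates, or if both are the most often selected candidates.

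The last rule has a feature which the other two lack: its memory consists of integer counters with no built-in bound. Zhang's theorem keeps them bounded. If the rule is changed slightly, that protection may be lost, and a run need not terminate or become periodic. Can one still tell whether it terminates? We show that the answer is negative for two natural changes. The first is to prefer the *least* often selected variable. The second is to splice two of the finite algorithms, selecting the active variable by smallest subscript and the passive variable by highest frequency. With ties broken by smallest subscript, both variants can simulate any counter machine.

The least-entered rule is due to Zadeh [15]. Fathi and Tovey [6] discussed such rules for the simplex method and for Bard-type schemes. Superpolynomial and exponential lower bounds for Zadeh's simplex rule were proved by Friedmann [9] and by Disser, Friedmann and Hopp [4]. On the positive side, Csizmadia, Illés and Nagy [3] placed the three finite rules above in the class of s-monotone rules.

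Closest to our work are the results on the computational power of pivoting. Disser and Skutella [5] showed that the simplex method can implicitly solve every problem in NP. Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [7] proved that questions about its path are PSPACE-complete, the latter for Dantzig's rule. PSPACE is the limit for rules that work in polynomial space. To our knowledge, no undecidability result for a pivot rule of linear programming has been given before.

We borrow two ideas. Driving a computation by a "clock" inside the linear program is taken from [7]. Our clocks have to run forever, and they are adapted from the cyclic complementarity problems of Stickney and Watson [12] and Morris [11]; see also [8].

Section 2 fixes the notation and a convenient model of computation, and Section 3 states the algorithms. Sections 4 and 5 treat one variant each. Section 6 draws some consequences, and Section 7 lists open questions.

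## 2 Notation

We consider the problem

$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge 0,$$

with rational data and $A$ of full row rank. A basis $B$, with complement $N$, determines a basic solution $x(B)$, reduced costs $s(B)$, and for each $k\in B$ a *row*

$$x_k=x(B)_k+\sum_{j\in N}d_{kj}x_j .$$

A variable is *negative* if its value in $x(B)$ is negative. It *precedes* another variable if it has a smaller subscript. The *count* $f(x)$ is the number of pivots so far in which $x$ has entered or left the basis.

A *counter machine* has finitely many counters, initially zero, and instructions $1,\dots,H$. It starts at instruction 1 and halts at instruction $H$. Every other instruction has one of two forms:

(i) add 1 to the counter $r$ and go to $\ell'$;

(ii) if $r>0$, subtract 1 from $r$ and go to $\ell'$, and otherwise go to $\ell''$.

It is undecidable whether a given counter machine halts (Minsky [10]).

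We use a normal form without jumps. A *cyclic program* has a finite set $R$ of registers, initially zero, and a list of commands which is executed over and over. The command $[a\mid G]$, where $a\in R$ and $G\subseteq R\setminus\{a\}$, means:

> if $a>0$, subtract 1 from $a$; otherwise add 1 to every register in $G$.

The program *halts* when the last command of the list finds its register $a$ positive. We write $\mathrm{val}(a)$ for the content of $a$.

**Lemma 2.1** *It is undecidable whether a given cyclic program halts.*

**Proof.** Given a counter machine, take as registers its counters and $q_1,\dots,q_H,\alpha,\varphi$. Begin the list with $[\alpha\mid q_1],[\varphi\mid\alpha]$. These commands set $q_1=1$ in the first pass and have no net effect later. For each instruction $\ell<H$ append the block

$$[q_\ell\mid\varphi],\ [\varphi\mid r,q_{\ell'}]\qquad\text{for form (i)},$$

$$[q_\ell\mid r,\varphi],\ [r\mid q_{\ell''},\varphi],\ [\varphi\mid q_{\ell'}]\qquad\text{for form (ii)}.$$

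End with $[q_H\mid\emptyset]$. Between blocks $\varphi=0$, one of the $q_\ell$ equals 1, and the others are 0. Block $\ell$ carries out instruction $\ell$ if $q_\ell=1$, and has no net effect otherwise. So the program halts exactly when the machine does. Q.E.D.

## 3 The criss-cross method with pivot counts

All the algorithms below have the following form.

**Step 0** Start from a given basis $B$, with all counts zero.

**Step 1** The candidates are the $k$ with $x(B)_k<0$ or $s(B)_k<0$. If there are none, stop: $B$ is optimal. Otherwise choose $k$ by the *active rule*. Go to Step 2 if $k\in B$, and to Step 3 if $k\in N$.

**Step 2** The candidates are the $j\in N$ with $d_{kj}>0$. If there are none, stop: (P) is infeasible. Otherwise choose $j$ by the *passive rule*, exchange $k$ and $j$, and return to Step 1.

**Step 3** The candidates are the $i\in B$ with $d_{ik}<0$. If there are none, stop: the dual is infeasible. Otherwise choose $i$ by the *passive rule*, exchange $i$ and $k$, and return to Step 1.

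We keep the names A1 and A3 from [16]. Ties are always broken by smallest subscript.

| Algorithm | Active rule | Passive rule |
|---|---|---|
| A1 | smallest subscript | smallest subscript |
| A3 | largest count | largest count |
| A4 | smallest count | smallest count |
| A5 | smallest subscript | largest count |

The first two are covered by [2, 13, 14] and [16], respectively.

**Theorem 3.1** *Algorithms A1 and A3 terminate on every input.*

Our programs all have $c=0$. Then Step 3 never occurs. A negative variable leaves the basis, and a variable with a positive coefficient in its row enters.

## 4 Undecidability for the least-often-selected variant

We pass from cyclic programs to linear programs through a combinatorial process. A *covering system* is a finite ordered set $Y$ with a list of nonempty subsets $S_1,\dots,S_J$. It runs in rounds $T=0,1,2,\dots$. The *usage* $u(y)$ is the number of earlier rounds in which $y$ was picked.

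In each round the sets are inspected in order. A set is *missed* if none of its elements has yet been picked in this round. When a set is missed, we pick the first among its elements of least usage. The system *halts* in the first round in which $S_J$ is not missed.

**Lemma 4.1** *From a cyclic program one can compute a covering system which halts if and only if the program does.*

**Proof.** Let the program have $C$ commands, and put $Q=3C+1$. The elements of $Y$, in order, are a set $U$ of $Q$ elements, two elements $o',o$, the registers, and $e_{Q-1},\dots,e_1,e_0$.

Define lists $\mathcal L_0,\dots,\mathcal L_{Q-1}$ as follows. The list $\mathcal L_0$ is empty. If the $l$-th command is $[a\mid G]$, then

- $\mathcal L_{3l-2}$ consists of the singletons of all elements of $\{o',o\}\cup(R\setminus G)$;
- $\mathcal L_{3l-1}$ consists of $\{a,o\}$, the sets $\{g,o\}$ with $g\in G$, and $\{o',o\}$, followed by $U\cup\{o\}$ if $l=C$;
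- $\mathcal L_{3l}$ consists of $\{o',o\}$ and the singletons of all registers.

The covering system begins with all pairs $\{e_i,e_j\}$, $i\ne j$. It continues with the sets $S\cup\{e_i\}$ for $S\in\mathcal L_i$, in their given order, and ends with $U$.

Let $T=\nu Q+i$ with $0\le i<Q$. We claim that round $T$ picks every $e_j$ except $e_i$, and acts on the other elements like the list $\mathcal L_i$ followed by $U$.

By induction, $e_i$ is the last among the most used $e_j$, and $u(e_i)=T-\nu$. Thus no pair picks $e_i$, and the pairs $\{e_i,e_j\}$ ensure that all other $e_j$ are picked. Consequently no set coming from $\mathcal L_j$ with $j\neq i$ is missed. If $i\ge1$, the elements of $\{o',o\}\cup R$ have usage at most $T-\nu-1$, since they were not picked in rounds $0,Q,\dots,\nu Q$. Each set of $\mathcal L_i$ contains such an element, so $e_i$ is not picked later in the round either. This proves the claim.

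Between commands we maintain

$$u(o')=u(o),\qquad u(a)=u(o)-\mathrm{val}(a)\quad\text{for all }a\in R.$$

Consider the three rounds of a command $[a\mid G]$. The first adds 1 to the value encoded by each $g\in G$, so that $u(g)<u(o)$. The second picks $a$, all of $G$, and $o'$ if $\mathrm{val}(a)>0$. If $\mathrm{val}(a)=0$, it picks only $o$ from $\{o',o\}\cup R$. The third picks all registers and whichever of $o,o'$ was not picked in the second. The net effect is that of $[a\mid G]$.

Until the system halts, the last set picks one element of $U$ in each round. So the least usage in $U$ is $\nu$, and $\nu\le u(o)$. The set coming from $U\cup\{o\}$ is missed exactly when the last command finds its register positive. It then picks an element of $U$, and the system halts. No other set before the last contains elements of $U$. Q.E.D.

### The linear program

Fix a covering system. Put $K=J+1$ and $L=4K+1$. There are $L$ pairs of *clock variables* $(z_i,w_i)$, indexed by $1,\dots,L$ modulo $L$. The *work variables* are the elements of $Y$ and $v,t_1,\dots,t_K$. The order is

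$$z_1,w_1,z_2,w_2,\quad Y,\ v,\ t_1,\dots,t_K,\quad z_3,w_3,\dots,z_L,w_L .$$

Let $S_K=S_J\cup\{v\}$. Let $\lambda_j=10^{J-j}$ for $0\le j\le J$, and $\lambda_K=2$. Put $\sigma_0=1$, and for $1\le j\le K$ abbreviate

$$\sigma_j=z_{2j}-z_{L+1-2j},\qquad p_j=\lambda_j(2\sigma_j-1)-\lambda_0(1-\sigma_{j-1}).$$

The equations are

$$w_1=z_1+\tfrac54z_L-1+v,\qquad w_i=z_i+\tfrac54z_{i-1}-1\quad(i\ne1),\tag{4.1}$$

$$t_j=\sum_{y\in S_j}y-p_j\qquad(1\le j\le K).\tag{4.2}$$

This program is feasible: set all $z_i=1$ and $v=0$, and make the elements of $Y$ large. The initial basis consists of all $t_j$, the $w_i$ with $i$ odd, and the $z_i$ with $i$ even.

*Tick* $k$ exchanges the two members of pair $k$ (mod $L$). The clock is in *position* $k$ after ticks $1,\dots,k$. Position $2L$ is position 0 again.

Consider position $k$, and let $i\equiv k+1\pmod L$. For even $k$ the basic $z$-variables are $z_{i+1},z_{i+3},\dots,z_{i-2}$. For odd $k$ they are $z_i,z_{i+2},\dots,z_{i-1}$. Apart from a term in $v$, the row of the basic member of pair $i$ is

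$$\begin{aligned}w_i&=-1+z_i+\tfrac54z_{i-1}&&(k\text{ even}),\\ z_i&=-\tfrac14+w_i-\tfrac54w_{i-1}+\tfrac{25}{16}z_{i-2}&&(k\text{ odd}).\end{aligned}\tag{4.3}$$

The term in $v$ is $v$ for $k=0$, $\frac54v$ for $k=1$, and $-v$ for $k=L$. It is absent for the other $k<2L$. The variable $v$ will be basic only in positions $k>L$. There $z_1$ is nonbasic, so $v$ has no influence on any $z_i$ or $p_j$.

For even $l$ and $0\le k\le 2L$, the value of $z_l$ is $1$ if $k\le l-2$, is $-\frac14$ if $k=l-1$, is $0$ if $l\le k<L+l$, and is $1$ thereafter. Hence in positions $k\le L+1$ we have $\sigma_j\le\frac14$ and $p_j<0$ for all $j\ge1$. In later positions, $\sigma_j=1$ if $L+2j\le k<2L+1-2j$, and $\sigma_j=0$ otherwise.

Define the *level* $h$ as the number of $j\ge1$ with $\sigma_j=1$. During one revolution it rises in unit steps from 0 to $K$ and falls back to 0. The first rise occurs in position $L+2$. From then on,

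$$p_j=\lambda_j\ \ (j\le h),\qquad p_{h+1}=-\lambda_{h+1},\qquad p_j=-\lambda_j-\lambda_0\ \ (j>h+1).\tag{4.4}$$

We call the run *ready for round $T$* if the current basis is the initial one and the counts satisfy:

- $f=2T$ on $v$, $t_J$ and all clock variables;
- $f(t_j)\le2T$ for all $j$;
- $f(y)=2u(y)$ for $y\in Y$, where $u$ is the usage before round $T$.

**Lemma 4.2** *Suppose A4 is ready for round $T$. If $S_J$ is missed in round $T$, then A4 becomes ready for round $T+1$. Otherwise A4 terminates.*

**Proof.** Let $F$ be the set of those $j\le J$ for which $S_j$ is missed in round $T$, and let $y_j$ be the element picked for $S_j$. If $J\in F$, add $K$ to $F$ and put $y_K=v$. We claim that A4 performs ticks $1,\dots,2L$, interrupted only by the following pivots:

- when the level has risen to $h\in F$, the variable $t_h$ leaves and $y_h$ enters;
- when the level has fallen from $h\in F$, that pivot is reversed.

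Along this sequence, a work variable has count at most $2T+1$ whenever it is due to be selected. In positions $k\ge L+2$ every clock variable has count at least $2T+1$, and those preceding the work variables have count $2T+2$. So in these pivots the clock variables lose every comparison, and only work variables have to be considered.

We need two estimates. Let $h\le J$, and suppose the pivots in force are those for $j\in F$, $j\le h$. Suppose also that $p_j=\lambda_j$ for $j<h$ and $|p_h|=\lambda_h$. For $j\in F$, $j\le h$, we have

$$y_j=t_j+p_j-\sum_{y\in S_j\setminus\{y_j\}}y .\tag{4.5}$$

Since $S_j$ is missed, it contains no $y_i$ with $i<j$. Downward induction on $j$ therefore gives

$$|y_j-p_j|\ \le\sum_{i\in F,\ j<i\le h}|y_i|\ \le\ \frac76\cdot\frac{\lambda_j}{9}\ <\ \frac{\lambda_j}{6}.\tag{4.6}$$

If $l\le h$ and $l\notin F$, take the least $j\in F$ with $y_j\in S_l$. Then $j<l$, and (4.6) yields

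$$\sum_{y\in S_l}y\ \ge\ \tfrac23\lambda_j\ >\ 2\lambda_l .\tag{4.7}$$

In particular $t_l>0$. We now check the claim, one pivot at a time.

*Case 1: a tick is due.* Let $h$ be the level. The basic elements of $Y$ are positive by (4.6). The basic $t_l$ with $l\le\min(h,J)$ are positive by (4.7). Those with $l>h$ are positive because $p_l<0$. If $h=K$, then either $K\in F$ and $v=1$, or $J\notin F$ and $t_K>0$ by (4.7). So no work variable is negative.

Let $i$ be the pair due to be exchanged. Pairs $i,\dots,L$ have equal counts, and the counts of pairs $1,\dots,i-1$ are larger by one. By (4.3), the basic member of pair $i$ is therefore selected to leave, and its partner beats the other clock candidate. The only possible further candidate is $v$, in positions 0 and 1. There it has the same count $2T$ as the partner, but a larger subscript. Thus the tick is performed.

*Case 2: the level has just risen to $h\in F$.* Let $h\le J$. As in Case 1, all work variables other than $t_h$ are nonnegative. All elements of $S_h$ are nonbasic, so $t_h=-\lambda_h$, and $t_h$ leaves. The work variables in its row are the elements of $S_h$, each with coefficient 1 and count $2u(y)$. Hence $y_h$ enters.

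For $h=K$ the only negative work variable is

$$t_K=t_J+v+p_J-p_K,\tag{4.8}$$

with value $-1$. Since $f(v)=2T$ and $f(t_J)=2T+1$, the variable $v$ enters.

*Case 3: the level has just fallen from $h\in F$.* Let $h\le J$. Now $y_h=-\lambda_h$. The other basic elements of $Y$, and the basic $t_l$ with $l<h$, are positive by (4.6) and (4.7). For $l>h$, (4.4) gives $t_l\ge-\lambda_h+\lambda_l+\lambda_0>0$. So $y_h$ leaves. By (4.5), the only work variable that can enter is $t_h$.

For $h=K$ the only negative work variable is $v=-3$. By (4.8) it is replaced by $t_K$.

This proves the claim. After tick $2L$ the basis is the initial one. The counts of all clock variables, and of $t_j$ and $y_j$ for $j\in F$, have grown by 2. If $J\in F$, the run is ready for round $T+1$.

If $J\notin F$, then $f(v)$ is still $2T$. The only negative variable is $w_1=-1+z_1+\frac54z_L+v$, and this time $v$ enters. The new basis is feasible, and A4 stops. Q.E.D.

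**Theorem 4.1** *It is undecidable whether A4 terminates on a given rational linear program from a given basis. This holds even for feasible programs with $c=0$.*

**Proof.** The run starts ready for round 0. By Lemma 4.2 it terminates if and only if the covering system halts. Apply Lemmas 4.1 and 2.1. Q.E.D.

## 5 Undecidability for the spliced variant

Algorithm A5 needs a different construction. We first show that the initial counts can be prescribed.

**Lemma 5.1** *Let (P) be feasible with $c=0$. Let $B$ be a basis at which the last variable $x_n$ is negative and all other basic variables are positive. Let $f_0$ assign nonnegative integers to the variables, odd on $B$ and even on $N$. One can compute a feasible program with zero objective, and a basis for it, on which A5 makes finitely many preliminary pivots and then reproduces its run on (P) from $B$ with initial counts $f_0$.*

**Proof.** Give each basic variable $x$ a nonbasic twin $x'$ with the same column, placed immediately before $x$. Suppose we can reach the counts $f(y)=f_0(y)$ on $N$, and $f(x)=0$, $f(x')=f_0(x)+1$ on the twins.

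While one twin is basic, the other has no positive coefficient in any row. Once $x$ has left, we have $f(x)=1<f(x')$, so $x$ never returns. From then on $x'$ has the count and the relative position that $x$ has in the run to be reproduced. So it suffices to raise the count of a nonbasic variable $y$ by 2, any prescribed number of times.

For each such increase add a nonbasic variable $\eta$ and basic variables

$$\theta=y+2\eta-\varepsilon,\qquad\theta'=\eta-\varepsilon .$$

Place the triples $\eta,\theta,\theta'$ one after another between $x_n'$ and $x_n$. Choose a rational $\varepsilon>0$ so small that moving one of the old nonbasic variables or twins to $\pm\varepsilon$ keeps the positive basic variables positive.

A5 handles the triples in order. First $\theta$ leaves and $y$ enters, because $y$ precedes $\eta$ and $f(y)\ge f(\eta)=0$. Next $\theta'$ leaves and $\eta$ enters. Now $y=-\varepsilon+\theta-2\theta'$, so $y$ leaves and $\theta$ enters.

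From then on $\eta=\varepsilon+\theta'$ and $\theta=\varepsilon+y+2\theta'$. Thus $\theta$ can be negative only if the preceding variable $y$ is, and $\theta'$ occurs in no other row. So the triple is never selected again. The enlarged program is feasible, as one sees by setting the twins to 0 and each $\eta$ to $\varepsilon$. Q.E.D.

### The clock

We use the equations

$$w_0=2z_3+1,\quad w_1=z_1+2z_3-1,\quad w_2=z_2+2z_1-1,\quad w_3=z_3+2z_2-1+v,$$

and order the seven clock variables as $w_0,w_1,z_3,z_2,z_1,w_3,w_2$. With $v$ nonbasic, substitution gives the following cycle of positions. In each line the leaving variable is the first negative one.

| Position | Nonbasic | Negative | Row of the leaving variable | Enters |
|---|---|---|---|---|
| 1 | $z_1,z_2,w_3$ | $w_2$ | $w_2=-1+z_2+2z_1$ | $z_2$ |
| 2 | $z_1,w_2,w_3$ | $w_0,w_1,z_3$ | $w_0=-1+2w_3+8z_1-4w_2-2v$ | $w_3$ |
| 3 | $z_1,w_2,w_0$ | $w_1,z_3$ | $w_1=-2+z_1+w_0$ | $z_1$ |
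| 4 | $w_1,w_2,w_0$ | $z_3,z_2,w_3$ | $z_3=-\frac12+\frac12w_0$ | $w_0$ |
| 5 | $w_1,w_2,z_3$ | $z_2,w_3$ | $z_2=-1+w_2+4z_3-2w_1$ | $w_2$ |
| 6 | $w_1,z_2,z_3$ | $w_3$ | $w_3=-1+z_3+2z_2+v$ | $z_3$ |
| 7 | $w_1,z_2,w_3$ | $z_1,w_2$ | $z_1=-1+w_1+4z_2+2v-2w_3$ | $w_1$ |

In position 4 we have $z_1=2+w_1-w_0$, and in position 5 we have $z_1=1+w_1-2z_3$. Outside position 4 the value of $z_1$ is at most 1.

### The linear program

Fix a cyclic program. The *data variables* are $v$, a reference variable $o$, and one variable for each register. They are manipulated by *windows*. Each window has its own variables $\xi$ and $\kappa$, related by

$$\kappa=\xi+5-4z_1,\tag{5.1}$$

and one or two $t$-variables of its own. A window also stands for a sequence of variables. There are three kinds.

- The *short window* $\langle S\rangle$, for a set $S$ of data variables, is the sequence $t,\kappa$, where $t=\sum_{y\in S}y+(1+\kappa)$.
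- The *alarm window* is the sequence $t',t'',\kappa$, where $t'=o+(1+\kappa)$ and $t''=o+v+2(1+\kappa)$.
- A *test window* for the register $a$ is a sequence $t,W,\kappa$, where $t=a+o+10(1+\kappa)$ and $W$ is a sequence of enclosed windows.

Translate a command $[a\mid G]$ into the windows $\langle g\rangle$ for $g\in R\setminus\{a\}$, then further windows $\langle g\rangle$ for $g\in G$, and then a test window for $a$ enclosing

$$\langle g,o\rangle\ \text{ for }g\in R\setminus(G\cup\{a\}),\qquad\langle o\rangle,\ \langle o\rangle,\ \langle a\rangle .$$

For the last command, append the alarm window to the enclosed sequence. The *script* is $\langle v\rangle$ followed by the translations of all commands.

The order of the variables is: $v$, $o$, the registers, all $\xi$, the script, the clock. The initial basis consists of $z_3,w_0,w_1,w_2$, all $\kappa$, and all $t$-variables. The initial counts are as follows.

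| $w_0$, $t$-variables | $z_1$, all $\xi$ | $z_2$, $o$, registers | $v$ | $z_3$ | $w_3$ | $w_1,w_2$ | all $\kappa$ |
|---|---|---|---|---|---|---|---|
| 1 | 10 | 20 | 28 | 31 | 40 | 41 | 51 |

Setting all $z_i=1$, and all data variables and all $\xi$ to 0, gives a feasible point. At the initial basis $w_2=-1$, and the other basic variables are positive. So Lemma 5.1 applies.

**Theorem 5.1** *It is undecidable whether A5 terminates on a given rational linear program from a given basis. This holds even for feasible programs with $c=0$.*

**Proof.** By Lemmas 2.1 and 5.1, it suffices to show that A5, started with the above counts, terminates exactly when the cyclic program halts.

We show that revolution $T=0,1,\dots$ of the clock carries out one pass through the commands. Until the program halts, the following will hold at the start of revolution $T$:

- the basis is the initial one;
- $f=f_0+2T$ on $v$, on all $\xi$ and $\kappa$, and on the clock;
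- $f\le1+2T$ on the $t$-variables, and $f(o)\ge20+2T$;
- the registers are encoded by

$$f(a)=f(o)+2\,\mathrm{val}(a).\tag{5.2}$$

Outside position 4, if the data variables and all $\xi$ are nonbasic, then every script variable is positive. The clock therefore moves from position 1 to position 4 as tabulated, since the listed entering variable has the largest count each time.

In position 4, equation (5.1) reads

$$\kappa=-3+\xi+4w_0-4w_1 .$$

Data variables beat the $\xi$ in the passive selection, and the $\xi$ beat $w_0$ and the $t$-variables. In particular, when a $\kappa$ leaves, its $\xi$ enters with value 3. We then call the window *closed*. Closing changes the value of $1+\kappa$ from $-2$ to $1$. The $t$-variables of a closed window are positive as long as the data variables are nonnegative. Hence A5 reads the script from left to right, interrupting only to remove a negative data variable. We follow it through each kind of window.

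*Case 1: a test window.* On arrival all data variables are nonbasic, and $t=-20$ leaves. The entering variable, which we call the *winner*, is $a$ if $f(a)>f(o)$ and is $o$ otherwise. It takes the value 20. The enclosed windows are then handled as in Cases 2 and 3. During them the winner stays at least 18, and after each it is the only basic data variable. Finally the test window is closed. The winner becomes $-10$ and leaves, and the only candidate to enter is $t$. The count of the winner has grown by 2.

*Case 2: a short window $\langle S\rangle$.* If $S$ contains the winner of an enclosing test window, then $t=18$, and the window is simply closed. Otherwise all of $S$ is nonbasic, and $t=-2$ leaves. The element $y\in S$ of largest count enters with value 2, and the window is closed. Now

$$y=-1+t-\kappa-\sum_{y'\in S\setminus\{y\}}y',$$

so $y$ leaves and $t$ enters. The count of $y$ has grown by 2.

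*Case 3: the alarm window.* If $o$ is the winner, then $t'$ and $t''$ are positive, and the window is simply closed. Otherwise $o$ replaces $t'$. Then $t''=t'+v+(1+\kappa)$ has value $-2$ and is replaced by $v$. After closing,

$$v=-1+t''-t'-\kappa,\qquad o=-1+t'-\kappa .$$

So $t''$ replaces $v$, and then $t'$ replaces $o$. The counts of $v$ and $o$ have grown by 2.

Now consider the translation of $[a\mid G]$, assuming (5.2) beforehand. Its first windows make $f(g)>f(o)$ for every register $g\neq a$. If $\mathrm{val}(a)>0$, then $a$ wins. Disregarding the alarm, $f(a)$ grows by 2 in total, while the counts of $o$ and of all other registers grow by 4. If $\mathrm{val}(a)=0$, then $o$ wins. The counts in $G$ grow by 4, and those of $o$ and of all other registers grow by 2. In both cases (5.2) holds for the new register contents. The alarm raises $f(v)$ exactly when the program halts, and no test comes after it in this pass.

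When the script is finished, the clock moves to position 5. There each $\xi$ has the row

$$\xi=-1+\kappa+4w_1-8z_3 .$$

It is replaced by its $\kappa$, whose count exceeds that of $w_1$. The clock then moves to position 6, where $f(z_3)=32+2T$ and $f(z_2)=22+2T$.

If the program has not halted, then $f(v)=30+2T$. So $z_3$ enters, $w_1$ enters in position 7, and the inductive assumptions hold for $T+1$.

If the program has halted, then $f(v)=32+2T$. Since $v$ precedes $z_3$, it replaces $w_3$, the only negative variable. The new basis is feasible, and A5 stops. Q.E.D.

## 6 Consequences

The run of A4 or A5 depends only on the initial basis and on the signs in the tableaus. So only finitely many runs occur on programs with at most $n$ variables. Let $\tau(n)$ be the greatest length of a terminating one.

**Corollary 6.1** *For each of A4 and A5:*

*(a) no computable function is an upper bound for $\tau$;*

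*(b) on some feasible rational program the sequence of bases is infinite and not eventually periodic.*

**Proof.** A computable bound would decide termination by simulation, which proves (a).

For (b), take a counter machine which forever moves the content of one counter to another, moves it back, and adds one. Its sequence of executed instructions is not eventually periodic. In either simulation, instruction $\ell$ is executed exactly when $q_\ell$ replaces the $t$-variable that tests it, or the twin of that variable. An eventually periodic sequence of bases would therefore give an eventually periodic sequence of instructions. Q.E.D.

**Corollary 6.2** *Consider the primal simplex method on degenerate rational programs, started from a given feasible basis. Its termination is undecidable for each of the following rules, with remaining ties broken by smallest subscript.*

*(a) The entering variable is chosen by Zadeh's least-entered rule, and a tie in the ratio test goes to the variable that has entered least often.*

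*(b) The entering variable has the smallest subscript, and a tie in the ratio test goes to the variable with the largest count.*

**Proof.** For $c=0$, the dual of (P) has the rows $s_j=-\sum_{k\in B}d_{kj}s_k$ for $j\in N$, and it minimizes $\sum_{k\in B}x(B)_ks_k$. The variable $s_k$ may enter exactly when $x_k$ is negative. The ratio test then gives a tie among all $j$ with $d_{kj}>0$. So runs of A4 and A5 on (P) are runs of the primal simplex method on the dual. Theorem 5.1 now gives (b).

For (a), let $e$ be the number of times a dual variable has entered. Let $\delta=1$ if it was initially basic, and $\delta=0$ otherwise. Its count is $2e+\delta$ while it is nonbasic, and $2e+\delta-1$ while it is basic. Renumber so that the initially nonbasic variables come first, keeping the order within both groups. Then selection by smallest $e$ agrees with the selection of A4, ties included. Apply Theorem 4.1. Q.E.D.

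## 7 Conclusions

The finiteness of A3 depends on the direction in which the counts are compared, and it does not survive handing the active selection to the smallest subscript rule. After either change the counts serve as unbounded memory for an arbitrary computation. In particular, for such rules the absence of cycling, in the sense of a periodic run, does not imply that a run terminates.

Our programs are totally dual degenerate, and our proofs use the fixed tie-breaking order. We do not know whether termination of A4 or A5 is decidable on nondegenerate programs. We also leave open the two variants which choose the active variable by largest or smallest count and the passive variable by smallest subscript.
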